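# Tight Bounds for Mini-Batch Schedules of Plug-In Methods in Convex Finite-Sum Compositional Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many variance-reduced methods for finite-sum compositional problems evaluate the outer gradient at a mini-batch estimate of the inner map, anchored at an exact snapshot. We call them *plug-in methods*. Xu and Xu gave one with complexity $O((n+\kappa^{2.5})\log\frac1\varepsilon)$ and asked whether this bound can be improved. We answer the question within the plug-in class. For every budget, meaning a number of snapshots and a list of batch sizes, we give an explicit integer $T$ such that the dimension-free minimax error on smooth convex problems is $\Theta(LR^2/T^2)$. The lower bound covers all adaptive randomized plug-in methods, and an accelerated multilevel method attains it with no logarithmic loss.

We then find the cheapest budgets when the smoothness constants are comparable and the outer sum is no longer than the inner one. On convex problems the optimal cost is $\Theta(n+n^{(3r+1)/(4r+1)}\varepsilon^{-1/2})$ for a fixed number $r$ of distinct batch sizes, and $\Theta(n+n^{3/4}\sqrt{(\log n)/\varepsilon})$ for arbitrary sizes. On strongly convex problems with large $\kappa$, the best $K$ in a bound $O((n+K)\log\frac1\varepsilon)$ has order $\kappa^{2+1/(2r)}$ and $\kappa^2\log^2\kappa$, respectively. Thus the exponent $2.5$ is optimal for one batch size, and two sizes lower it to $2.25$. The lower bounds do not apply to recursive or SAGA-type estimators.

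## 1 Introduction

What a stochastic method gains from a finite-sum structure depends on its gradient estimator and on how it distributes samples over its iterations. We study the second factor for the finite-sum compositional optimization problem (COP)

$$\min_x\ H(x)\equiv F(G(x))+h(x),\qquad F=\frac1{n_1}\sum_{i=1}^{n_1}F_i,\quad G=\frac1{n_2}\sum_{j=1}^{n_2}G_j .\tag{1.1}$$

We write $f=F\circ G$. Mean-variance minimization and augmented Lagrangian subproblems with finite-sum constraints have this form [22].

A standard approach computes $G$ exactly at a snapshot $\tilde x$. At a later point $x$, it draws a batch $\mathcal A$ of $A$ indices and evaluates the outer gradient at

$$\widehat G=G(\tilde x)+\frac1A\sum_{j\in\mathcal A}\big(G_j(x)-G_j(\tilde x)\big).\tag{1.2}$$

The resulting estimate of $\nabla f(x)$ is biased. The SoCK method of Xu and Xu [22] combines it with Katyusha momentum and has complexity $O((n_1+n_2+\kappa^{2.5})\log\frac1\varepsilon)$ for condition number $\kappa$. Our goal is to determine what any method built on (1.2) can achieve with any prescribed collection of batch sizes.

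Two schedules illustrate the answer. In both, $n_2$ is large, the method takes a suitable constant number of snapshots, and it must reduce the error by a fixed large factor.

**Example I: one batch size.** SoCK uses $\Theta(\sqrt\kappa)$ batches of size $\Theta(\kappa^2)$. We show that neither order can be lowered, however the gradient estimates are combined.

**Example II: harmonic batch sizes.** If the sizes may differ, few batches need to be that large. For $t$ up to order $\sqrt\kappa$, the $t$-th largest batch must have size $\Omega(\kappa^2/t)$, and sizes $O(\kappa^2\log\kappa/t)$ suffice.

### 1.1 Related Work

**Approaches for finite-sum COPs.** The estimate (1.2) underlies C-SVRG [11], VRSC-PG [8], SCVRG [13], and SoCK and its convex counterpart NoCK [22]. Zhang and Xiao [25] add a Jacobian correction to it. C-SAGA [23] and CIVR [24] carry inner estimates from one iteration to the next, so they are not plug-in methods. Table 1 lists the known rates.

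For ordinary finite sums, lower bounds appear in [20, 26, 16]. The rate $n^{3/4}\sqrt\kappa$ is familiar from sums of nonconvex functions [1, 26]. Applying Catalyst [12] to a recursive estimator is a natural route to the same rate for COPs, up to logarithms, so we do not regard the exponent $3/4$ itself as new.

**Approaches for biased gradient oracles.** Randomized multilevel estimators [18] were applied to compositions, also together with SVRG, by Blanchet et al. [2]. They were analyzed for general biased oracles in [7, 15]. Van Dessel and Glineur [19] optimize the accuracy schedule in the convergence bound of a given algorithm. Hu et al. [6] prove lower bounds for oracles that trade bias against variance. To our knowledge, no earlier work gives the minimax error of a prescribed schedule or the optimal cost for a given number of batch sizes.

**Table 1.** Complexity for $n_1\le n_2=n$ and comparable smoothness constants. The last three rows are optimal for plug-in methods with the stated number of sizes. This holds for all $n$ in the convex case, and for large $\kappa$ and $n\le K_r$ in the strongly convex case (Corollary 2.3).

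| Method | plug-in | strongly convex | convex |
|---|---|---|---|
| Accelerated gradient | yes | $n\sqrt\kappa\log\frac1\varepsilon$ | $n\varepsilon^{-1/2}$ |
| C-SVRG-2 [11] | yes | $(n+\kappa^3)\log\frac1\varepsilon$ | – |
| VRSC-PG [8] | yes | $(n+\kappa^3)\log\frac1\varepsilon$ | $n+n^{2/3}\varepsilon^{-2}$ |
| SCVRG [13] | yes | – | $n\log\frac1\varepsilon+\varepsilon^{-3}$ |
| SoCK, NoCK [22] | yes | $(n+\kappa^{2.5})\log\frac1\varepsilon$ | $n\log\frac1\varepsilon+\varepsilon^{-2.5}$ |
| C-SAGA [23] | no | $(n+\kappa n^{2/3})\log\frac1\varepsilon$ | – |
| CIVR [24], $n_1=1$ | no | $(n+\kappa\sqrt n)\log\frac1\varepsilon$ | – |
| This paper, one size | yes | $(n+n^{4/5}\sqrt\kappa)\log\frac1\varepsilon$ | $n+n^{4/5}\varepsilon^{-1/2}$ |
| This paper, $r$ sizes | yes | $(n+n^{\frac{3r+1}{4r+1}}\sqrt\kappa)\log\frac1\varepsilon$ | $n+n^{\frac{3r+1}{4r+1}}\varepsilon^{-1/2}$ |
| This paper, any sizes | yes | $(n+n^{3/4}\sqrt{\kappa\log n})\log\frac1\varepsilon$ | $n+n^{3/4}\sqrt{(\log n)/\varepsilon}$ |

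### 1.2 Our Contributions

All results concern plug-in methods under the assumptions of [22], in the worst case over all dimensions.

- First, we determine the minimax error of every budget on convex problems, up to absolute constants. On strongly convex problems we determine the order of the linear rate, in the range where a snapshot gains at most a constant factor on average.
- Second, we derive the optimal cost for each number of batch sizes. For one size and $n\ge\kappa^{2.5}$, the term $\kappa^{2.5}\log\frac1\varepsilon$ of [22] is necessary, including its logarithm. For $n\ll\kappa^{2.5}$, one size already allows a better bound.
- Third, we show that the convex lower bound survives the Jacobian correction of [25].

### 1.3 Notation and organization

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. A map is $L$-smooth if its derivative is $L$-Lipschitz. The symbols $c,c_0,c_1,\dots$ denote positive absolute constants, and $c$ may change between occurrences. Constants hidden in $O,\Omega,\Theta$ are absolute unless stated otherwise.

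Section 2 states the model, the algorithm and the results. Sections 3 and 4 prove the upper bounds, and Section 5 proves the lower bounds. Section 6 optimizes the cost, and Section 7 concludes.

## 2 The model, main complexity results, and a proof sketch

Fix $\sigma\ge L>0$ and $0\le\mu\le L$. Put $\chi=\sigma/L$ and, when $\mu>0$, $\kappa=L/\mu$.

**Assumption 2.1.** The function $f$ is convex, $h$ is closed and $\mu$-strongly convex, and $H$ attains its minimum $H^*$ at a point $x^*$.

**Assumption 2.2.** Each $F_i$ is $L_F$-smooth with $\|\nabla F_i\|\le B_F$, and each $G_j$ is $L_G$-smooth with $\|\nabla G_j\|\le B_G$. Moreover, $\max\{B_G^2L_F,\,B_FL_G\}\le\sigma$.

**Assumption 2.3.** Each map $x\mapsto\nabla G_j(x)^\top\nabla F_i(G(x))$ is $L$-Lipschitz.

By averaging, $f_i=F_i\circ G$ and $f$ are $L$-smooth.

**Definition 1 (plug-in method).** A plug-in method knows $h$, a starting point $x_0\in\operatorname{dom}h$, and the constants above. It may be adaptive and randomized, and it makes two kinds of queries.

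- A *snapshot* at $\tilde x$ returns the values and derivatives of all $G_j$ at $\tilde x$ and of all $F_i$ at $G(\tilde x)$.
- A *batch query of size* $A\ge1$ names a point $x$ and any earlier snapshot $\tilde x$. A batch $\mathcal A$ is drawn uniformly with replacement. The method may read the values and derivatives of any $G_j$ at $x$, and of any $F_i$ at the single point (1.2).

The only restriction is therefore on where the outer functions are evaluated. The Jacobian and outer batches are free in our lower bounds, while our algorithm uses $O(A)$ evaluations per batch query.

**Definition 2 (budget).** A budget consists of an integer $S\ge1$ and a nonincreasing, eventually zero sequence of integers $A_t\in[0,n_2/2]$, $t\ge1$. A method *obeys* it if on every run it takes at most $S$ snapshots and its $t$-th largest batch has size at most $A_t$. A batch larger than $n_2/2$ is counted as a snapshot instead. The order of the queries is unrestricted. With $1/0=\infty$, the *effective length* of the budget is

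$$T=\min\Big\{\tau\in\mathbb Z,\ \tau\ge S:\quad \chi^2\sum_{t=S}^{\tau}\frac1{t^2A_t}\ \ge\ \frac{S^3}{\tau^4}\Big\}.\tag{2.1}$$

The upper bounds come from Algorithm 1, with an estimator $g$ specified in Section 4. Its inner loop is an accelerated stochastic dual averaging method [9, 21]. Its outer loop follows gradient sliding and Katyusha X [10, 1].

> **Algorithm 1.** Input: $x_0$, number of epochs $E$, epoch length $m$, a number $\Gamma>0$, and an estimator $g$.
>
> Set $\lambda=8/\Gamma$, $\gamma_i=\frac{2i\Gamma}{m(m+1)}$, $\Gamma_i=\sum_{j\le i}\gamma_j$, and $\bar x_0=v_0=x_0$. For $s=1,\dots,E$:
>
> 1. Let $\tau_s=\frac2{s+1}$. Take a snapshot at $\tilde x=(1-\tau_s)\bar x_{s-1}+\tau_sv_{s-1}$, and set $y_0=z_0=\tilde x$.
> 2. For $i=1,\dots,m$, compute
>    - $w_i=(\Gamma_{i-1}y_{i-1}+\gamma_iz_{i-1})/\Gamma_i$ and $g_i=g(w_i,\tilde x)$;
>    - $z_i=\arg\min_z\big\{\langle\sum_{j\le i}\gamma_jg_j,z\rangle+\Gamma_ih(z)+\frac{1+\lambda\Gamma_i}2\|z-\tilde x\|^2\big\}$;
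>    - $y_i=(\Gamma_{i-1}y_{i-1}+\gamma_iz_i)/\Gamma_i$.
> 3. Set $\bar x_s=y_m$ and $v_s=v_{s-1}+(z_m-\tilde x)/\tau_s$.
>
> Return $\bar x_E$.

In the next two theorems, $\hat x$ is the output. The infimum is over plug-in methods obeying a given budget. The supremum is over instances of all dimensions that satisfy Assumptions 2.1–2.3.

**Theorem 2.1 (convex case).** For $\mu=0$, all $n_1,n_2$, and every budget,

$$\inf\ \sup_{\|x_0-x^*\|\le R}\ \mathbb E[H(\hat x)-H^*]=\Theta\big(LR^2/T^2\big).$$

**Theorem 2.2 (strongly convex case).** Let $\mu>0$, and let $\mathcal E=\inf\sup\mathbb E[H(\hat x)-H^*]/(H(x_0)-H^*)$. For every budget:

(a) $\mathcal E\le4\exp(-c\min\{S,T/\sqrt\kappa\})$.

(b) If $J$ is an integer with $1\le J\le S$ and $T\le c_0J\sqrt\kappa$, then $\mathcal E\ge16^{-J}$.

In particular, $\log(1/\mathcal E)=\Theta(T/\sqrt\kappa)$ when $c_1\sqrt\kappa\le T\le c_0S\sqrt\kappa$.

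Since $T$ exact gradients give the same rates, the budget is worth $\Theta(T)$ exact gradients.

**Remark 2.1.** For $N$ batches of a single size $A$, (2.1) gives

$$T=\Theta\big(\max\{S,\ \min\{N,\ S(A/\chi^2)^{1/4}\}\}\big).$$

With $S=O(1)$, reaching $T=\Omega(\sqrt\kappa)$ for large $\kappa$ forces $N=\Omega(\sqrt{L/\mu})$ and $A=\Omega(\sigma^2/\mu^2)$. These are the parameters of SoCK.

For a general budget and $S\le t\le T/2$, the terms with indices $t,\dots,2t-1$ show that $A_t\ge\chi^2(T-1)^4/(4S^3t)$. Conversely, $A_t\ge2\chi^2T_0^4(1+\log T_0)/(S^3t)$ for all $t<T_0$ implies $T\ge T_0$. This gives Examples I and II.

For the total cost, take $\sigma=L$ and $n_1\le n_2=n$ with $n\ge2$. The *cost* of a budget is $nS+\sum_tA_t$. For $r\in\{1,2,\dots,\infty\}$, let $\mathcal C_r$ be the least cost of a budget that has at most $r$ distinct nonzero sizes and attains the required accuracy. Define

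$$P_r=n^{\frac{3r+1}{4r+1}},\quad K_r=\kappa^{2+\frac1{2r}}\quad(r<\infty),\qquad P_\infty=n^{3/4}\sqrt{\log n},\quad K_\infty=\kappa^2\log^2\kappa .$$

**Corollary 2.3.** The following hold with constants depending only on $r$.

(a) For $\mu=0$ and expected error $\varepsilon$, we have $\mathcal C_r=\Theta\big(n+P_r\sqrt{LR^2/\varepsilon}\big)$.

(b) For $\kappa$ above an absolute constant and expected relative error $\varepsilon\le1/32$,

$$\Omega\big(n+\min\{P_r\sqrt\kappa,K_r\}\log\tfrac1\varepsilon\big)\ \le\ \mathcal C_r\ \le\ O\big((n+P_r\sqrt\kappa)\log\tfrac1\varepsilon\big).$$

The bounds in (b) match when $n\le K_r$. The least $K$ for which $\mathcal C_r=O((n+K)\log\frac1\varepsilon)$ holds for all $n$ has order $K_r$.

**A proof sketch.** For the upper bound, small batches are corrected occasionally by larger ones, and the largest by a snapshot. The resulting estimator is unbiased, and its variance is governed by the sum in (2.1). For the lower bound, *first*, we build one chain of hidden directions for each scale of batch size. *Second*, we couple the chains so that progress requires advancing in half of them by weight. *Third*, we make the outer function ignore the next direction of a chain whenever the error in $\widehat G$ exceeds a threshold. *Finally*, we show that progress forces queries away from all snapshots, where only large batches keep the error below that threshold.

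## 3 Preparatory lemmas

Let $\mathcal A,\mathcal B,\mathcal C$ be independent uniform batches, each of size $A$. The first two are drawn from $[n_2]$ and the third from $[n_1]$. Option II of [22] uses

$$\widetilde\nabla=\widehat J^{\,\top}\hat u-\frac1A\sum_{i\in\mathcal C}\nabla f_i(\tilde x)+\nabla f(\tilde x),\tag{3.1}$$

where $\widehat J=\nabla G(\tilde x)+\frac1A\sum_{j\in\mathcal B}(\nabla G_j(x)-\nabla G_j(\tilde x))$ and $\hat u=\frac1A\sum_{i\in\mathcal C}\nabla F_i(\widehat G)$.

The first lemma is a version of [22, Lemma 5.1]. Because the matrix norm is spectral, we apply the Jacobian error to a vector before taking its variance.

**Lemma 3.1.** $\mathbb E\|\widetilde\nabla-\nabla f(x)\|^2\le9\sigma^2\|x-\tilde x\|^2/A$.

*Proof.* The error is the sum of the three terms

$$(\widehat J-\nabla G(x))^\top\hat u,\qquad \nabla G(x)^\top\frac1A\sum_{i\in\mathcal C}\big(\nabla F_i(\widehat G)-\nabla F_i(G(x))\big),$$

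$$\frac1A\sum_{i\in\mathcal C}\big(\nabla f_i(x)-\nabla f_i(\tilde x)\big)-\big(\nabla f(x)-\nabla f(\tilde x)\big).$$

The vector $\hat u$ is independent of $\mathcal B$. Given $\hat u$, the first term is a centered average of $A$ independent vectors of norm at most $B_FL_G\|x-\tilde x\|$. The second has norm at most $B_GL_F\|\widehat G-G(x)\|$, and $\mathbb E\|\widehat G-G(x)\|^2\le B_G^2\|x-\tilde x\|^2/A$. The third is a centered average of independent vectors of norm at most $L\|x-\tilde x\|$. Each term therefore has root mean square at most $\sigma\|x-\tilde x\|/\sqrt A$. ∎

In the next two lemmas, each call to $g$ uses fresh randomness, and we assume

$$\mathbb E\,g(x,\tilde x)=\nabla f(x),\qquad \mathbb E\|g(x,\tilde x)-\nabla f(x)\|^2\le\nu^2\|x-\tilde x\|^2,\qquad \frac1\Gamma=\max\Big\{\frac{8L}{m^2},\frac{5\nu}{\sqrt m}\Big\}.\tag{3.2}$$

**Lemma 3.2.** Condition on the start of an epoch. For every $u\in\operatorname{dom}h$,

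$$\mathbb E H(y_m)\le H(u)+\frac9{2\Gamma}\big(\|\tilde x-u\|^2-\mathbb E\|z_m-u\|^2\big).$$

*Proof.* Let $\bar h=h+\frac\lambda2\|\cdot-\tilde x\|^2$, $\Phi=f+\bar h$, and $\delta_i=g_i-\nabla f(w_i)$. The point $z_i$ minimizes the $(1+\lambda\Gamma_i)$-strongly convex function

$$\phi_i(z)=\tfrac12\|z-\tilde x\|^2+\sum_{j\le i}\gamma_j\big(f(w_j)+\langle g_j,z-w_j\rangle+\bar h(z)\big).$$

Hence

$$\phi_i(z_i)\ge\phi_{i-1}(z_{i-1})+\tfrac12\|z_i-z_{i-1}\|^2+\gamma_i\big(f(w_i)+\langle g_i,z_i-w_i\rangle+\bar h(z_i)\big).$$

We have $y_i-w_i=\gamma_i(z_i-z_{i-1})/\Gamma_i$ and $L\gamma_i^2/\Gamma_i\le\frac12$. Smoothness and convexity give

$$\Gamma_i\Phi(y_i)\le\Gamma_{i-1}\Phi(y_{i-1})+\gamma_i\big(f(w_i)+\langle\nabla f(w_i),z_i-w_i\rangle+\bar h(z_i)\big)+\tfrac14\|z_i-z_{i-1}\|^2,$$

where the first term on the right is absent for $i=1$. Subtract the two inequalities and apply Young's inequality. At step $i$, the quantity $\Gamma_i\Phi(y_i)-\phi_i(z_i)$ increases by at most $\gamma_i^2\|\delta_i\|^2-\gamma_i\langle\delta_i,z_{i-1}-w_i\rangle$. The last term has mean zero. Also, $\mathbb E\phi_i(u)\le\frac12\|u-\tilde x\|^2+\Gamma_i\Phi(u)$. Therefore

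$$\Gamma_i\mathbb E[\Phi(y_i)-\Phi(u)]+\frac{1+\lambda\Gamma_i}2\mathbb E\|z_i-u\|^2\le\frac12\|u-\tilde x\|^2+\nu^2\sum_{j\le i}\gamma_j^2\,\mathbb E\|w_j-\tilde x\|^2.\tag{3.3}$$

By (3.2), $\nu^2\sum_j\gamma_j^2\le2\nu^2\Gamma^2/m\le\frac1{12}$. Let $p$ minimize $\Phi$, and let $\Delta=\|p-\tilde x\|$. We claim that $\mathbb E\|z_i-p\|^2\le2\Delta^2$ for all $i$. This is clear for $i=0$. Suppose it holds for indices below $i$. Each $w_j$ with $j\le i$ is a convex combination of those iterates, so $\mathbb E\|w_j-\tilde x\|^2\le(1+\sqrt2)^2\Delta^2\le6\Delta^2$. The last term of (3.3) is then at most $\Delta^2/2$, and taking $u=p$ proves the claim for $i$.

Now take $i=m$ and $u=p$. Since $\lambda\Gamma=8$, strong convexity of $\Phi$ gives $4\,\mathbb E\|y_m-p\|^2\le\Delta^2$. By the triangle inequality in $L^2$, $4\,\mathbb E\|y_m-\tilde x\|^2\ge\Delta^2$. For general $u$, (3.3) yields

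$$\Gamma\,\mathbb E[H(y_m)-H(u)]+4\,\mathbb E\|y_m-\tilde x\|^2+\tfrac92\mathbb E\|z_m-u\|^2\le\tfrac92\|u-\tilde x\|^2+\tfrac12\Delta^2.$$

The second term on the left absorbs the last term on the right. ∎

**Lemma 3.3.** $\mathbb E[H(\bar x_E)-H^*]\le18\|x_0-x^*\|^2/(\Gamma E^2)$.

*Proof.* Apply Lemma 3.2 with $u=(1-\tau_s)\bar x_{s-1}+\tau_sx^*$. Then $\tilde x-u=\tau_s(v_{s-1}-x^*)$ and $z_m-u=\tau_s(v_s-x^*)$. Writing $D_s=\mathbb E[H(\bar x_s)-H^*]$, we obtain

$$\frac{(s+1)^2}4D_s\le\frac{s^2-1}4D_{s-1}+\frac9{2\Gamma}\big(\mathbb E\|v_{s-1}-x^*\|^2-\mathbb E\|v_s-x^*\|^2\big).$$

Summing over $s$ proves the lemma. ∎

## 4 Convergence results under a given budget

We construct $g$ and $m$ so that $1/\Gamma=O(LS^2/T^2)$ and $\lceil S/2\rceil$ epochs fit in the budget.

If $T<256S$, take $m=1$ and $g=\nabla f(\tilde x)$. This estimator is exact at $w_1=\tilde x$, so $\nu=0$, and no batch query is needed.

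Otherwise, let $k\ge7$ be the largest integer with $2^{k+1}S\le T$. For $0\le\ell\le k$, put

$$M_\ell=2^\ell S,\qquad a_\ell=A_{M_\ell},\qquad p_\ell=\frac{M_\ell}{2M_k},$$

and set $m=2^{k-7}>T/(512S)$. Minimality of $T$ gives $a_k\ge1$ and

$$\sum_{\ell=0}^k\frac1{M_\ell a_\ell}\le4\sum_{t=S}^{T-1}\frac1{t^2A_t}<\frac{4S^3}{\chi^2(T-1)^4}.\tag{4.1}$$

Let $\widetilde\nabla_\ell$ denote (3.1) with size $a_\ell$. Let $\widetilde\nabla_{-1}=\nabla f(x)$, computed by a snapshot. Choose the label $\ell$ with probability $p_\ell$ and return

$$g=\widetilde\nabla_k+p_\ell^{-1}\big(\widetilde\nabla_{\ell-1}-\widetilde\nabla_\ell\big).$$

With the remaining probability, return $\widetilde\nabla_k$. The expectations telescope, so $g$ is unbiased. By Lemma 3.1, (3.2) holds with

$$\nu^2=90\sigma^2\sum_\ell\frac1{p_\ell a_\ell}\le\frac{720L^2M_kS^3}{(T-1)^4}.$$

Since $M_k=128Sm$, we obtain $1/\Gamma=O(LS^2/T^2)$.

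**Lemma 4.1.** The labels for $\lceil S/2\rceil$ epochs respect the budget with probability at least $1/2$.

*Proof.* There are at most $Sm=M_k/128$ iterations. Let $X_\ell$ count those with label at most $\ell$. Its mean and variance are at most $M_\ell/128$. Chebyshev's inequality gives $\Pr(X_\ell>M_\ell/4)\le128/(961M_\ell)$, and these bounds sum to less than $1/2$.

Suppose that $X_\ell\le M_\ell/4$ for all $\ell$. There are $\lceil S/2\rceil+X_0\le S$ snapshots. For $\ell<k$, at most $2X_{\ell+1}\le M_\ell$ batch queries have index at most $\ell$. The total number of batch queries is at most $3Sm\le M_k$. List the queries by increasing index. If the $t$-th has index $\ell$, then $t\le M_\ell$, so its size is $a_\ell\le A_t$. ∎

*Proof of the upper bounds in Theorems 2.1 and 2.2.* Draw all labels before the first query, and redraw them until they respect the budget. The error is nonnegative, so this conditioning at most doubles its expectation. Without the conditioning, Lemma 3.3 bounds the error after $E$ epochs by

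$$O\big(LS^2\|x_0-x^*\|^2/(T^2E^2)\big).$$

Taking $E=\lceil S/2\rceil$ proves the upper bound in Theorem 2.1.

If $\mu>0$, then $\|x_0-x^*\|^2\le2(H(x_0)-H^*)/\mu$. A run of $O(1+S\sqrt\kappa/T)$ epochs therefore halves the expected error. The $\lceil S/2\rceil$ available epochs contain at least $c\min\{S,T/\sqrt\kappa\}-1$ such runs, each restarted from the previous output. This proves Theorem 2.2(a). ∎

## 5 Lower complexity bounds for plug-in methods

Fix a budget and an integer $J\in[1,S]$. Theorem 2.1 will use $J=1$.

The construction uses Nemirovski's maximum of affine functions [14], its smoothing [5], hidden random directions with flat regions [20], and a wall against distant queries [3]. The relation between progress and distance resembles the lower bound for ball oracles [4]. The new elements are the coupling of chains of different lengths and an outer function that hides each chain at its own noise level.

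### 5.1 Levels and parameters

If $A_T=0$, replace it by a number in $(0,1)$ so small that the inequality in (2.1) still holds at $\tau=T$. This admits no new query.

Consider the integer powers $a$ of $4$ for which $a/4<A_t\le a$ for some $t\in[S,T]$. List them as $a_1<\dots<a_k$, and let $t_\ell$ be the least such $t$ for $a_\ell$. We call $\ell$ a *level*. We have $S\le t_\ell\le T$, and fewer than $t_\ell$ batches have size in $(a_\ell,n_2/2]$. Since $\sum_{t\ge t_\ell}t^{-2}\le2/t_\ell$,

$$W:=\sum_\ell\frac1{t_\ell a_\ell}\ge\frac{S^3}{8\chi^2T^4}.$$

Set

$$\rho=\frac{128T}J,\qquad g=\frac J{32S},\qquad \omega_\ell=\frac1{Wt_\ell a_\ell},\qquad \bar T_\ell=\frac{32t_\ell}J,\qquad T_\ell=\lceil\bar T_\ell\rceil,$$

$$\theta_\ell^2=\frac{\bar T_\ell}{\omega_\ell\rho^2},\qquad \xi_\ell=2\omega_\ell\theta_\ell,\qquad \eta_\ell=\frac{\xi_\ell}\chi .$$

Level $\ell$ will be a chain with weight $\omega_\ell$, length $T_\ell$, slope $\theta_\ell$, and noise threshold $\eta_\ell$. From $32\le\bar T_\ell\le\rho/4$ and $T_\ell\le2\bar T_\ell$, we obtain

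$$\sum_\ell\omega_\ell=1,\quad \frac1{T_\ell}\le\frac1{\bar T_\ell}\le g\le\frac1{32},\quad 2\omega_\ell\theta_\ell^2\le\frac1{4T_\ell},\quad \sum_\ell\xi_\ell^2\le\frac1\rho,\quad \sum_\ell\frac{T_\ell}{\theta_\ell^2}\le2\rho^2.\tag{5.1}$$

Substitution also gives

$$\eta_\ell^2a_\ell=\frac{128}{JW\chi^2\rho^2}\le\frac{g^3\rho^2}8.\tag{5.2}$$

In particular, $\eta_{\ell+1}\le\eta_\ell/2$. Fix $\zeta\in(0,\eta_k]$ with $\theta_\ell\zeta\le1/(8T_{\ell'})$ for all $\ell,\ell'$. A number is *small* if its absolute value is less than $\zeta$.

### 5.2 One block

A *link* is a pair $i=(\ell,t)$ with $1\le t\le T_\ell$. It has *depth* $d_i=t/T_\ell$ and slope $\theta_i=\theta_\ell$. For vectors $z$ indexed by links, define

$$\psi(z)=\max_{q\in\mathcal Q}\sum_i\Big(q_i(\theta_iz_i-d_i)-\tfrac12\theta_i^2q_i^2\Big),$$

$$\mathcal Q=\Big\{q\ge0:\ \sum_iq_i=1,\ \ \sum_{i\text{ in level }\ell}q_i\le2\omega_\ell\ \text{ for all }\ell\Big\}.$$

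The function $\psi$ is convex and $1$-smooth, and $\partial_i\psi=\theta_iq_i$ at the maximizer $q$. Its partial derivatives in level $\ell$ are nonnegative and sum to at most $\xi_\ell$. Hence $\|\nabla\psi\|\le\rho^{-1/2}$.

Define the scalar function $\varsigma_\eta$ by $\varsigma_\eta(0)=0$ and $\varsigma_\eta'(s)=\min\{1,\max\{0,|s|/\eta-1\}\}$. It vanishes on $[-\eta,\eta]$, its value lies between $0$ and $s$, and $|\varsigma_\eta(s)-s|\le2\eta$.

For $1\le m\le k+1$, let $\Sigma_m$ apply $\varsigma_{\eta_\ell}$ to the coordinates of each level $\ell\ge m$ and leave the others unchanged. Put $\psi_m=\psi\circ\Sigma_m$, so that $\psi_{k+1}=\psi$.

**Lemma 5.1.** For every $m$:

(a) If all coordinates of $z$ are small, then $\psi_m(z)\le0$. If the coordinates of depth $1$ are small, then $\psi_m(z)\ge-9/8$.

(b) Suppose that $z_i$ is small and $\partial_i\psi_m(z)\ne0$. Then the level of $i$ is less than $m$. Moreover, there is a set $\mathcal S$ of levels, containing that of $i$, with $\sum_{\ell\in\mathcal S}\omega_\ell\ge\frac12$ and the following property. Every link $i'$ in a level $\ell\in\mathcal S$ with $d_{i'}\le d_i-1/T_\ell$ satisfies

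$$\theta_\ell z_{i'}\le-\tfrac58(d_i-d_{i'}).$$

In particular, $z_{i'}$ is not small.

*Proof.* (a) The map $\Sigma_m$ preserves smallness, and a small $z_i$ satisfies $\theta_iz_i\le d_i$. This proves the first claim. For the second, put mass $\omega_\ell$ on the last link of each level and use (5.1).

(b) The first claim holds because $\varsigma'_{\eta_\ell}$ vanishes at small arguments. Let $z''=\Sigma_mz$, and let $q$ be the maximizer at $z''$. Then $q_i>0$. Let $\mathcal S$ consist of the level of $i$ and all levels whose upper bound in $\mathcal Q$ is slack. The saturated levels have total weight at most $\frac12$, so $\mathcal S$ has weight at least $\frac12$.

For $i'$ in a level $\ell\in\mathcal S$, it is feasible to move a little mass from $i$ to $i'$. Optimality of $q$ and (5.1) give

$$\theta_\ell z''_{i'}-d_{i'}\le\theta_iz''_i-d_i+\theta_\ell^2q_{i'}\le-d_i+\frac3{8T_\ell}.$$

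If $d_i-d_{i'}\ge1/T_\ell$, it follows that $\theta_\ell z''_{i'}\le-\frac58(d_i-d_{i'})<0$. Since $z''_{i'}$ lies between $0$ and $z_{i'}$, the same bound holds for $z_{i'}$. ∎

Fix a $C^\infty$ function $\vartheta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. For a vector $y$, put $\vartheta_\ell(y)=\vartheta(\|y\|/\eta_\ell)$ and

$$\phi(z,y)=2+\psi(z)+\sum_{\ell=1}^k\vartheta_\ell(y)\big(\psi_\ell(z)-\psi_{\ell+1}(z)\big).$$

Set $\eta_0=\infty$, $\eta_{k+1}=0$ and $\vartheta_0=0$. On the shell $\eta_m\le\|y\|\le\eta_{m-1}$, the value and gradient of $\phi$ are those of

$$2+\psi_m(z)+\vartheta_{m-1}(y)\big(\psi_{m-1}(z)-\psi_m(z)\big).\tag{5.3}$$

Near $y=0$, we have $\phi=2+\psi$.

**Lemma 5.2.** The function $\phi$ is $O(\chi)$-smooth, and $\|\nabla\phi\|=O(\rho^{-1/2})$.

*Proof.* By the chain rule, $\|\nabla\psi_m\|\le\rho^{-1/2}$. The smoothness constant of $\psi_m$ is at most $1+\max_\ell\xi_\ell/\eta_\ell\le2\chi$.

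Let $\Delta_\ell=\psi_\ell-\psi_{\ell+1}$. The maps $\Sigma_\ell$ and $\Sigma_{\ell+1}$ differ only in level $\ell$, so $|\Delta_\ell|\le2\eta_\ell\xi_\ell=2\chi\eta_\ell^2$. Since $\Delta_\ell$ is $4\chi$-smooth, a step of length $\eta_\ell$ along its gradient shows that $\|\nabla\Delta_\ell\|\le6\chi\eta_\ell$.

The first two derivatives of $\vartheta_\ell$ are $O(\eta_\ell^{-1})$ and $O(\eta_\ell^{-2})$. Thus $\vartheta_\ell\Delta_\ell$ is $O(\chi)$-smooth, with gradient $O(\chi\eta_\ell)=O(\rho^{-1/2})$. Each function (5.3) therefore satisfies the claimed bounds. A line segment splits into finitely many pieces, each contained in one shell, so $\phi$ satisfies them too. ∎

### 5.3 The instance

We join $J$ blocks, indexed by $b=0,\dots,J-1$, at scales $\alpha_b=4^{-b}$. Define

$$\Psi(v)=\max_{\pi\in\Pi}\big\{\langle\pi,v\rangle-\tfrac18\|\pi\|^2\big\},\qquad \Pi=\Big\{\pi\ge0:\ \sum_{b'\ge b}\pi_{b'}\le\alpha_b\ \text{ for all }b\Big\}.$$

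This function is convex, nonnegative, nondecreasing and $4$-smooth. Its gradient is the maximizer $\pi$. Mass can always be moved to an earlier block, so $\pi_{b'}>0$ with $b'>b$ implies $v_b\le v_{b'}+\alpha_b/4$. Consequently,

$$v_b\ge\tfrac78\alpha_b\ \text{ and }\ v_{b'}\le2\alpha_{b'}\ \text{ for all }b'>b\quad\Longrightarrow\quad\pi_{b'}=0\ \text{ for all }b'>b.\tag{5.4}$$

Write $x=(x^b)_b$ with $x^b\in\mathbb R^D$, where $D$ will be large. Let the matrices $U_b$ be independent and uniformly random with orthonormal columns, one column per link. Put

$$v_b(x,y)=\alpha_b\,\phi\big(U_b^\top x^b/\alpha_b,\ y^b/\alpha_b\big),\qquad F_0(x,y)=\Psi(v(x,y)).$$

Then $0\le F_0(x,y)\le2+\rho^{-1/2}\|x\|$.

Let $\Lambda=5\rho$ and $V(x)=\rho^{-1/2}\big(2\sqrt{\Lambda^2+\|x\|^2}-3\Lambda\big)$. Let $\varphi(s)$ equal $0$ for $s\le0$, $s^2/2$ for $0\le s\le1$, and $s-\frac12$ for $s\ge1$. Define

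$$F=F_0+\varphi(V-F_0).$$

We have $F\ge F_0$ everywhere. Also, $F=F_0$ when $\|x\|\le\Lambda$, and $F=V-\frac12$ near every point with $\|x\|\ge4\Lambda$.

With $s_j=e_j-\mathbf 1/n_2\in\mathbb R^{n_2}$, the instance is

$$F_i=F,\qquad G_j(x)=\big(x,\ (s_j\otimes x^b)_b\big),\qquad h(x)=\tfrac{\mu_0}2\|x\|^2,\qquad x_0=0.$$

Notice that $G(x)=(x,0)$. Below, $v(x)$ means $v(x,0)$.

**Lemma 5.3.** The instance satisfies Assumptions 2.1–2.3 with parameters $(L_0,L_0\chi,\mu_0)$ in place of $(L,\sigma,\mu)$, where $L_0$ is an absolute constant. If $\mu_0\rho^2\le\frac1{36}$, then it has a minimizer of norm at most $\Lambda$, and $H(0)-H^*\le2$. Moreover,

$$\|x\|\ge4\Lambda\ \text{ or }\ v_{J-1}(x)\ge\tfrac78\alpha_{J-1}\quad\Longrightarrow\quad H(x)-H^*\ge\tfrac38\alpha_{J-1}^2.\tag{5.5}$$

*Proof.* Before rotation by $U_b$, block $b$ of $\nabla F_0$ is $\pi_b\nabla\phi$, evaluated at an argument divided by $\alpha_b$. We have $\pi_b\le\alpha_b$, and $\pi$ is an $O(1)$-Lipschitz function of $(x,y)$. By Lemma 5.2, $F_0$ is $O(\chi)$-smooth with gradient $O(\rho^{-1/2})$. Its restriction to $y=0$ is convex and $O(1)$-smooth.

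The formula $\nabla F=(1-\varphi')\nabla F_0+\varphi'\nabla V$ gives the same bounds for $F$. The map $(a,a')\mapsto a+\varphi(a'-a)$ is convex and nondecreasing in both arguments, so $f=F(\cdot,0)$ is convex. We have $B_G\le\sqrt2$ and $L_G=0$. Finally, $\nabla_yF(x,0)=0$, so $\nabla G_j(x)^\top\nabla F(G(x))=\nabla f(x)$. This verifies the assumptions.

Let $z^\circ_i=-3/\theta_i$ and $\bar x^b=\alpha_bU_bz^\circ$. Then $v_b(\bar x)\le-\alpha_b$ and $\|\bar x^b\|^2\le18\rho^2\alpha_b^2$. Hence $F_0(\bar x,0)=0$ and $\|\bar x\|\le\Lambda$. It follows that $F_0(\cdot,0)+h$ has a minimizer $x^*$ of norm at most $\Lambda$, and this point also minimizes $H$. Furthermore, $0\le H^*\le H(0)\le2$.

Let $\mathcal L(x,\pi)=\langle\pi,v(x)\rangle-\frac18\|\pi\|^2+h(x)$ and $\pi^*=\nabla\Psi(v(x^*))$. By first-order optimality, $x^*$ minimizes the block-separable convex function $\mathcal L(\cdot,\pi^*)$, and the minimum is $H^*$. If $\pi_b^*>0$, then $v_b(x^*)\ge0$. Comparison with $\bar x^b$ gives

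$$0\le-\pi_b^*\alpha_b+9\mu_0\rho^2\alpha_b^2.$$

Thus $\pi_b^*\le\alpha_b/4$ for every $b$.

Write $\alpha=\alpha_{J-1}$. The vector $\pi=\pi^*+\frac\alpha2e_{J-1}$ lies in $\Pi$. If $v_{J-1}(x)\ge\frac78\alpha$, then

$$H(x)\ge\mathcal L(x,\pi)\ge H^*+\frac\alpha2\Big(\frac78\alpha-\frac\alpha{16}\Big)-\frac{\alpha^2}{32}=H^*+\frac38\alpha^2.$$

If $\|x\|\ge4\Lambda$, then $H(x)\ge V(x)-\frac12>3$. ∎

### 5.4 Progress of a plug-in method

Each query reads $F$ at one point $(x,y)$. Everything else it returns is independent of the $U_b$. A snapshot has $y=0$. A batch query has $y^b=\bar s\otimes(x^b-\tilde x^b)$, where $\bar s=\frac1A\sum_{j\in\mathcal A}s_j$. For every batch of size $A\le n_2/2$,

$$\|\bar s\|^2\ge\frac1A-\frac1{n_2}\ge\frac1{2A}.\tag{5.6}$$

We define an *ideal run*, which maintains a set of *discovered* links and a *current* block. Initially no link is discovered and block $0$ is current. A query with $\|x\|\ge4\Lambda$ is answered using $V$ and discovers nothing.

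For any other query, let $b$ be the current block and $z=U_b^\top x^b/\alpha_b$. Obtain $\bar z$ from $z$ by setting the undiscovered coordinates to zero. Let $\bar m$ be the least $m$ with $\eta_m\le\|y^b\|/\alpha_b$. An undiscovered link $i$ of block $b$ becomes discovered if

$$\partial_i\psi_m(z')\ne0\quad\text{for some }m\le\bar m\text{ and some }z'\text{ with }\|z'-\bar z\|_\infty<\zeta.\tag{5.7}$$

The query is then answered as if the columns of all links that remain undiscovered were zero.

The *frontier* $\tau$ is the greatest depth of a discovered link in the current block, or $0$ if there is none. Once $\tau\ge\frac12$, the block is *finished*. All its links are then declared discovered, and the next block becomes current. We stop the ideal run if all blocks are finished or if the method would exceed its budget.

A query point or output $x$ is *regular* if, in every block with $\|x^b\|\le5\Lambda$, the coordinates of $U_b^\top x^b/\alpha_b$ at previously undiscovered links are small.

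**Lemma 5.4.** For large $D$, all points of the ideal run are regular with probability at least $\frac12$. On this event, all ideal answers equal the true answers.

*Proof.* The ideal run uses only discovered columns, including when it decides which columns to discover next. Given its history, an undiscovered column $u$ of block $b$ is therefore uniform on the unit sphere of a subspace of dimension at least $D-\sum_\ell T_\ell$. If $\|x^b\|\le5\Lambda$, then

$$\mathbb E\langle u,x^b\rangle^2\le\frac{25\Lambda^2}{D-\sum_\ell T_\ell}.$$

The numbers of links and queries are bounded independently of $D$. Markov's inequality and a union bound prove the first claim.

Consider a regular query with $\|x\|<4\Lambda$, and let $b$ be the current block. Its links of depth $1$ are undiscovered. By Lemma 5.1(a) and (5.3), the hypotheses of (5.4) hold for both the true and the ideal answer. Later blocks thus affect neither answer, and earlier blocks are the same in both.

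In block $b$, the true and ideal coordinate vectors both lie in the open box of (5.7). On that box, each $\psi_m$ with $m\le\bar m$ is independent of the coordinates that remain undiscovered. By (5.3), the two values and the two gradients agree. ∎

**Lemma 5.5.** If all query points are regular, the last block is not finished.

*Proof.* Call snapshots and batches larger than $n_2/2$ *full queries*. There are at most $S$ of them. They divide the periods during which the blocks are current into at most $S+J\le2S$ *phases*, none of which contains a full query.

Suppose a query discovers a link $i$ of level $\ell(i)$ through (5.7). All previously undiscovered coordinates of $z'$ are small, so Lemma 5.1(b) applies at $z'$. It gives three facts.

1. The link $i$ is the first undiscovered link of its level. Hence a query discovers at most one link per level through (5.7), and it raises $\tau$ by at most $g$.
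2. In a set $\mathcal S$ of levels of weight at least $\frac12$, all links of depth at most $d_i-g$ are already discovered.
3. We have $\ell(i)<\bar m$, and so $\|y^b\|/\alpha_b<\eta_{\ell(i)}$.

*Distance from the snapshots.* Suppose the query lies in a phase that starts with frontier $\tau_0$, and $d_i\ge\tau_0+4g$. Let $\tilde x$ be the snapshot that it uses. We claim that

$$\|x^b-\tilde x^b\|^2/\alpha_b^2\ge g^3\rho^2/2.\tag{5.8}$$

This is immediate if $\|\tilde x^b\|>5\Lambda$, because $\|x\|<4\Lambda$. Otherwise put $\tilde z=U_b^\top\tilde x^b/\alpha_b$.

Each level $\ell\in\mathcal S$ has at least $g\bar T_\ell$ links $i'$ with depth in $(\tau_0,\tau_0+2g]$. They were undiscovered when the snapshot was taken, so $\theta_\ell|\tilde z_{i'}|\le g/8$. By fact 2 they are discovered now, so $\theta_\ell|z_{i'}-z'_{i'}|\le g/8$. Lemma 5.1(b) gives $\theta_\ell z'_{i'}\le-5g/4$. Hence $\theta_\ell|z_{i'}-\tilde z_{i'}|\ge g$, and

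$$\|z-\tilde z\|^2\ge\sum_{\ell\in\mathcal S}\frac{g^3\bar T_\ell}{\theta_\ell^2}=g^3\rho^2\sum_{\ell\in\mathcal S}\omega_\ell\ge\frac{g^3\rho^2}2.$$

This proves (5.8).

Let $A$ be the size of the query. Combining (5.6), (5.8), fact 3 and (5.2), we obtain

$$\frac{g^3\rho^2}{4A}\le\frac{\|y^b\|^2}{\alpha_b^2}<\eta_{\ell(i)}^2\le\frac{g^3\rho^2}{8a_{\ell(i)}}.$$

Therefore $A>a_{\ell(i)}$.

*Progress in one phase.* Let a phase end with frontier $\tau_1$, and let $N_\ell$ count its batches of size greater than $a_\ell$. We claim that

$$\tau_1-\tau_0\le6g+2\sum_\ell\omega_\ell N_\ell/T_\ell.\tag{5.9}$$

Assume $\tau_1>\tau_0+6g$, and apply fact 2 to the discovery of a link of depth $\tau_1$. In each level $\ell\in\mathcal S$, all links with depth in $(\tau_0+4g,\tau_1-g]$ were discovered during this phase. There are at least $(\tau_1-\tau_0-6g)T_\ell$ of them. By fact 1 and the preceding step, each required its own batch of size greater than $a_\ell$. Multiplying by $\omega_\ell/T_\ell$ and summing over $\mathcal S$ proves (5.9).

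*Total progress.* Over all phases, the counts $N_\ell$ sum to at most $t_\ell$, and $t_\ell/T_\ell\le J/32$. Finishing all $J$ blocks would therefore require

$$\frac J2\le Sg+2S\cdot6g+\frac{2J}{32}=\frac{15J}{32},$$

which is false. ∎

*Proof of the lower bounds in Theorems 2.1 and 2.2.* With probability at least $\frac12$, the true run equals the ideal run, the output is regular, and the last block is unfinished. On this event, Lemma 5.1(a) shows that the output satisfies a hypothesis of (5.5). If $\mu_0\rho^2\le\frac1{36}$, some fixed choice of the $U_b$ thus has

$$\mathbb E[H(\hat x)-H^*]\ge\tfrac3{16}\alpha_{J-1}^2=3\cdot16^{-J}.$$

For Theorem 2.1, take $J=1$ and $\mu_0=0$, so that $\Lambda=640T$. With $\beta=R/\Lambda$, replace $G_j$ by $\beta G_j(\cdot/\beta)$ and $F$ by $(L/L_0)\beta^2F(\cdot/\beta)$. The rescaled instance has parameters $(L,\sigma)$ and a minimizer of norm at most $R$. Its expected error is $\Omega(LR^2/T^2)$.

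For Theorem 2.2(b), take $\mu_0=L_0/\kappa$ and $c_0=1/(768\sqrt{L_0})$. Then $T\le c_0J\sqrt\kappa$ gives $\mu_0\rho^2\le\frac1{36}$. Multiply $F$ and $h$ by $L/L_0$. Since the initial gap before this scaling is at most $2$, the relative error is at least $16^{-J}$. ∎

The hard instances have identical convex outer summands $F_i\circ G=f$. The proof also allows the method to choose its batch indices, because (5.6) holds for every batch.

## 6 Treating the total cost

Throughout this section, $\chi=1$ and $n_1\le n_2=n$.

**Lemma 6.1.**

(a) If $m=T/S\ge4$, then $\sum_tA_t\ge cTm^3\log^2m$. If the budget has at most $r<\infty$ distinct nonzero sizes, then also $\sum_tA_t\ge cTm^{3+1/r}$.

(b) For every $S$ and $r$, some budget with $S$ snapshots and at most $r$ sizes has cost at most $2nS$ and $T=\Omega(nS/P_r)$. The constant depends only on $r$.

*Proof.* (a) By minimality of $T$, the sum $Z=\sum_{t=S}^{T-1}1/(t^2A_t)$ is at most $16S^3/T^4=16/(Tm^3)$. The Cauchy–Schwarz inequality gives

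$$Z\sum_tA_t\ge\Big(\sum_{t=S}^{T-1}\frac1t\Big)^2\ge\log^2m.$$

This proves the first claim, and the second when $m^{1/r}<2$. Otherwise, $A_t$ is constant on some interval $[t',t'')\subseteq[S,T)$ with $t''/t'\ge m^{1/r}\ge2$. That interval alone gives

$$Z\sum_tA_t\ge\Big(\frac1{t'}-\frac1{t''}\Big)(t''-t')\ge\frac{m^{1/r}}4.$$

(b) Let $r$ be finite, let $q\ge2$ be an integer, and put $m=q^r$. For $0\le i<r$ and $q^iS\le t<q^{i+1}S$, set $A_t=3rm^4/q^i$. Set $A_t=A_S$ for $t<S$, and $A_t=0$ for $t\ge mS$. Then

$$\sum_{t=S}^{mS-1}\frac1{t^2A_t}\le\frac2{3Sm^4}<\frac{S^3}{(mS)^4},\qquad \sum_tA_t\le3r^2q^{4r+1}S.$$

Hence $T\ge mS$. If $6r^2q^{4r+1}\le n$, then $A_1\le n/2$ and the cost is at most $2nS$.

For a fixed $r$, the largest such $q$ gives $m=\Omega(n^{r/(4r+1)})$. For arbitrary sizes, fix $q=2$ and take the largest admissible $r$, which gives $m=\Omega(n^{1/4}/\sqrt{\log n})$. If no choice is admissible, then $n$ is bounded and a budget of snapshots alone suffices. ∎

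*Proof of Corollary 2.3.* The method of Section 4 uses only sizes that occur in the budget. The upper bounds follow from Lemma 6.1(b) and Theorems 2.1 and 2.2(a), with

$$S=\Theta\big(1+P_r\sqrt{LR^2/\varepsilon}/n\big)\qquad\text{and}\qquad S=\Theta\big((1+P_r\sqrt\kappa/n)\log\tfrac1\varepsilon\big),$$

respectively.

For the lower bounds, every budget costs at least $n$. If $m=T/S<4$, it costs at least $nT/4$. Otherwise, by Lemma 6.1(a), it costs at least $cT(n/m+m^{3+1/r})$ for finite $r$, and at least $cT(n/m+m^3\log^2m)$ in general. Minimizing over $m$ gives

$$nS+\sum_tA_t\ge cP_rT.\tag{6.1}$$

Together with Theorem 2.1, this proves (a).

For (b), let $J\ge1$ be the largest integer with $16^{-J}>\varepsilon$, so that $J=\Theta(\log\frac1\varepsilon)$. Consider a budget that attains relative error $\varepsilon$.

If $S\ge J$, Theorem 2.2(b) gives $T>c_0J\sqrt\kappa$. By (6.1), the cost is $\Omega(P_r\sqrt\kappa\,J)$.

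If $S<J$, enlarge the budget to $J$ snapshots while keeping the batch sizes. Its effective length $T'$ exceeds $c_0J\sqrt\kappa$. Hence $T'/J>c_0\sqrt\kappa\ge4$ for large $\kappa$, and Lemma 6.1(a) gives $\sum_tA_t=\Omega(K_rJ)$. This proves the displayed bounds.

Finally, $n\le K_r$ implies $n=O(P_r\sqrt\kappa)$ and $P_r\sqrt\kappa=O(K_r)$, so the bounds match. For $n\ge K_r$, we have $P_r\sqrt\kappa=O(n)$. Thus $K=K_r$ is admissible. Conversely, suppose that $K\le K_r$ is admissible and take $n=\max\{2,\lceil K\rceil\}$. The lower bound gives $P_r\sqrt\kappa=O(n)$, which forces $K=\Omega(K_r)$. ∎

## 7 Conclusions

For plug-in methods on convex COPs, the single number (2.1) determines the worth of a mini-batch schedule. It shows that the exponent $2.5$ of [22] is exactly the price of using one batch size. With $r$ sizes the exponent is $2+\frac1{2r}$, and with arbitrary sizes the term $\kappa^{2.5}$ becomes $\kappa^2\log^2\kappa$.

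We have not determined the oracle complexity of (1.1) for methods that may evaluate the outer functions anywhere. In the strongly convex case with $n\gg K_r$, our bounds also leave open the exact dependence of the snapshot cost on $\varepsilon$.

## Appendix A. Results for the Jacobian-corrected estimate

The inner maps in Section 5 are linear. On them, the corrected estimate of [25],

$$\widehat G+\Big(\nabla G(\tilde x)-\frac1A\sum_{j\in\mathcal A}\nabla G_j(\tilde x)\Big)(x-\tilde x),\tag{A.1}$$

is exact. A nonlinear inner map removes this advantage.

**Proposition A.1.** Theorem 2.1, and Theorem 2.2(b) with $J=1$, remain true with different absolute constants if each batch query may use either (1.2) or (A.1).

*Proof.* Let $J=1$ and $w=(g^3\rho^2/2)^{1/2}$. Replace the inner maps by $G_j(x)=(x,s_j\otimes Y(x))$, with $Y$ independent of $U_0$. We still have $G(x)=(x,0)$. A batch query now has $y=\bar s\otimes\mathcal R$, where

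$$\mathcal R=Y(x)-Y(\tilde x)-\iota\,\nabla Y(\tilde x)(x-\tilde x),\qquad\iota\in\{0,1\}.$$

It suffices to find an $O(1)$-Lipschitz, $O(1/w)$-smooth map $Y$ with $\|\mathcal R\|\ge w$ whenever $\|x\|<4\Lambda$ and $\|x-\tilde x\|\ge w$. Indeed, (5.6) and (5.8) then give the same lower bound on $\|y\|$ as before. The assumptions also persist, because $w^2\rho=(4T/S)^3/2\ge32$ implies $B_FL_G=O(1/(w\sqrt\rho))=O(1)$.

We use random Fourier features [17]. By the uniform law of large numbers for Gaussian vectors, there are $\gamma_1,\dots,\gamma_N\in\mathbb R^D$ such that, for all $u$,

$$\frac1N\sum_p\langle\gamma_p,u\rangle^2\le2\|u\|^2,\qquad\frac1N\sum_p\langle\gamma_p,u\rangle^4\le4\|u\|^4,$$

and $\frac1N\sum_p\cos(\langle\gamma_p,u\rangle/w)\le\frac34$ whenever $w\le\|u\|\le12\Lambda$. The last bound uses $e^{-1/2}<\frac34$. Put $Y=(Y_1,Y_2)$, where

$$Y_1(x)=\frac{4w}{\sqrt N}\Big(\cos\frac{\langle\gamma_p,x\rangle}w,\ \sin\frac{\langle\gamma_p,x\rangle}w\Big)_{p\le N},\qquad Y_2(x)=c_2\sqrt{\Lambda^2+\|x\|^2}.$$

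The moment bounds and $w\le\Lambda$ give the required Lipschitz and smoothness constants.

Suppose first that $\|\tilde x\|\le8\Lambda$. The map $Y_1$ has constant norm $4w$, so its derivative at $\tilde x$ is orthogonal to $Y_1(\tilde x)$. The component of $\mathcal R$ along $Y_1(\tilde x)$ therefore has absolute value at least $4w(1-\frac34)=w$.

Now suppose that $\|\tilde x\|>8\Lambda$. If $\iota=0$, the last coordinate of $\mathcal R$ has absolute value at least $3c_2\Lambda$. If $\iota=1$, it equals $Y_2(x)(1-\cos\beta)$, where $\beta$ is the angle between $(\Lambda,x)$ and $(\Lambda,\tilde x)$. We have $\beta\ge\arctan8-\arctan4$. For a sufficiently large absolute constant $c_2$, both quantities are at least $\Lambda\ge w$. ∎
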